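\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\phi}{\varphi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Lower bounds for logical twins with few auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preto and Finger represent ReLU networks by polynomial-size systems of formulas of \L{}ukasiewicz logic, called logical twins, which introduce auxiliary variables for every neuron. We prove that typical networks need many such variables. We consider exact twins of a fully connected network with $n$ inputs, $L$ hidden layers of width $n$, and independent centered Gaussian parameters of variance $2/n$, conditioned on its output not being truncated at the center of the unit cube. The following holds with any prescribed probability below $1$. For fixed $L$ and some $c>0$, every twin with at most $cn$ auxiliary variables whose values can be chosen continuously in the input has length $\Omega(n^{L+1})$. One auxiliary variable already attains this length, whereas $nL+1$ of them attain $O(n^2)$. With no continuity assumption, and for all $L\leq\sqrt n$, every twin with at most $n^{1-\varepsilon}$ auxiliary variables has length $n^{\Omega(\min\{L,\log n\})}$, which is superpolynomial when $L\to\infty$. The bounds allow formulas of any depth with arbitrary real scalars, and they persist when the parameters are rounded to a sufficiently large polynomial number of bits.
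\end{abstract}

\maketitle

\section{Introduction}

A \emph{logical twin} of a neural network is a collection of formulas from which the function computed by the network can be read off. The term is due to Preto and Finger \cite{PF2026}, who work in \L{}ukasiewicz logic with representation modulo satisfiability \cite{PF2022}. There a twin is a pair $\tuple{\phi,\Phi}$, and the formula $\phi$ takes the value of the network under every valuation that satisfies the set $\Phi$. Besides the inputs of the network, the formulas may mention \emph{auxiliary variables}. Twins have been proposed both as a means of interpreting networks and as a basis for verifying them \cite{PF2023}.

There are two natural ways of following the architecture of a network. One may substitute the formula of each neuron into the formulas of the next layer, as Zhang and B\"olcskei do \cite{ZB2026}; see \cite{HKT2026} for related translations. Written out in full, the result grows by a factor of the width at each layer. Alternatively, one may give each neuron an auxiliary variable. This is how polynomial size is reached in \cite{PF2026}, but it makes the twin a transcript of the network. A reader has one new symbol to understand for each neuron, and a solver has one new unknown. One would like a twin that is short and also has few auxiliary variables, even if it has to ignore the architecture altogether.

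For specially built networks, such as iterated sawtooth functions \cite{Tel2016}, the number of linear regions is an obstacle to short descriptions. For a network with $n$ inputs and a fixed number $L$ of hidden layers of width $n$, counting says very little. Such a network has $O(2^{nL})$ regions, and so does a suitable formula of length $O(n)$. It also has only $O(n^2)$ parameters.

In this work, we show that a typical network has no twin with both properties. We draw weights and biases independently from the centered Gaussian distribution of variance $2/n$, and we condition on the output not being truncated at the center of the cube. We consider exact representations only. The following statements hold with any prescribed probability below $1$.

First, call a twin \emph{continuous} if the values of its auxiliary variables can be chosen continuously in the input. This is so whenever they are determined by the input, as the interface variables of \cite{PF2026} are. For fixed $L$, there is $c>0$ such that the shortest continuous twin with at most $k$ auxiliary variables has length
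\[
\Theta(n^{L+1})\quad\text{if } 1\leq k\leq cn,
\qquad\qquad
O(n^2)\quad\text{if } k>nL.
\]
Thus plain substitution is optimal up to a constant factor, and it remains so until the number of auxiliary variables reaches a constant fraction of the number of neurons.

Second, for arbitrary twins and all $L\leq\sqrt n$, at most $n^{1-\varepsilon}$ auxiliary variables force length $n^{\Omega(\min\{L,\log n\})}$. If $L\to\infty$ and $L=n^{o(1)}$, a polynomial-size twin therefore needs $(nL)^{1-o(1)}$ auxiliary variables, nearly one for each neuron. The distinction between the two classes of twins is real. For rounded parameters we construct twins with $O(nL/\log n)$ auxiliary variables and length $n^{O(\log L)}$, which no continuous twin can match when $L$ is a large constant.

The closest lower bounds concern the depth of networks. Safran removes one layer at a time by restricting the input \cite{Saf2026a}, and has proved an exponential depth hierarchy \cite{Saf2026b}. Grillo and Mont\'ufar exhibit an open set of networks that have no shallower representation with generic parameters \cite{GM2026}. In those results the competing representation is a network of restricted depth. A twin has unrestricted depth, and its auxiliary variables are existentially quantified reals, which need not be computed by any circuit. For Boolean formulas, limited nondeterminism was studied by Klauck \cite{Kla2007}, and the known bounds for functions with polynomial-size circuits are polynomial even without nondeterminism; see \cite{Has1998}. We are not aware of an earlier trade-off between length and auxiliary variables for random networks.

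Our proof examines a twin near a point where many neurons of several layers switch at once. We move away from that point by smaller and smaller steps, and show that the twin shrinks each time a layer is eliminated. Shrinkage under random restrictions goes back to Subbotovskaya \cite{Sub1961}. The auxiliary variables can resist it only through a correction of low rank, which we control by matrix rigidity in the sense of Valiant \cite{Val1977}. Finally, we prove that a random network has such a point.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:lower} proves the lower bounds for every network with a rigid vertex. Section~\ref{sec:random} finds such a vertex in a random network and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:final} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

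We write $\log$ for the binary logarithm and $u^+$ for the entrywise maximum of a vector $u$ and $0$.

\subsection{Feedforward neural networks}
A \emph{network} $N$ has $n\geq2$ inputs, $L\geq1$ hidden layers with $n$ neurons each, and one output. For $x\in[0,1]^n$, let $h_0(x)=x$ and
\[
p_j(x)=W_jh_{j-1}(x)+b_j\quad(1\leq j\leq L+1),\qquad h_j(x)=p_j(x)^+ .
\]
The entries of $p_j$ are the \emph{pre-activations} of layer $j$, and $p_{L+1}$ is a scalar. The output is $N(x)=\max(0,\min(1,p_{L+1}(x)))$, so that $N$ is a ReLU--TId network in the terminology of \cite{PF2026}. Let $x^0=\tuple{\frac12,\ldots,\frac12}$. We call $N$ \emph{unsaturated} if $0<N(x^0)<1$.

In a \emph{random network}, all weights and biases are independent centered Gaussians of variance $2/n$, the usual scale of weights at initialization \cite{HZRS2015}. A \emph{random unsaturated network} is a random network conditioned on being unsaturated.

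\subsection{\L{}ukasiewicz logic}
Formulas are built from propositional variables by $\lnot$, $\oplus$ and a scalar connective for each real $r\in[0,1]$. Valuations take values in $[0,1]$ and obey
\[
v(\lnot\phi)=1-v(\phi),\qquad v(\phi\oplus\psi)=\min(1,v(\phi)+v(\psi)),\qquad v(r\cdot\phi)=r\,v(\phi).
\]
This is the logic of Riesz MV-algebras \cite{DL2014}. It contains both plain and rational \L{}ukasiewicz logic \cite{Ger2001}, so our lower bounds apply to them as well.

As in \cite{PF2026}, the connectives $\odot,\to,\lor,\land,\leftrightarrow$ are abbreviations. On values $a,b$ they give $(a+b-1)^+$, $\min(1,1-a+b)$, $\max(a,b)$, $\min(a,b)$ and $1-|a-b|$. The constant $r$ abbreviates $r\cdot(X_1\oplus\lnot X_1)$. The \emph{length} of a formula is the number of occurrences of variables and primitive connectives in it, a scalar connective counting as one symbol. Taking $\lor$ and $\land$ as primitive would change lengths at most quadratically, since only the shorter argument has to be repeated.

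\subsection{Semantics modulo satisfiability}
A valuation \emph{satisfies} a finite set $\Phi$ of formulas if it gives the value $1$ to all of them. A pair $\tuple{\phi,\Phi}$ is a \emph{twin} of $N$ if, for distinguished variables $X_1,\ldots,X_n$:
\begin{itemize}
\item Every assignment of values in $[0,1]$ to $X_1,\ldots,X_n$ extends to a valuation that satisfies $\Phi$; and
\item Every valuation $v$ that satisfies $\Phi$ has $v(\phi)=N(v(X_1),\ldots,v(X_n))$.
\end{itemize}
The \emph{length} of the twin is the total length of $\phi$ and the members of $\Phi$. All other variables occurring in it are \emph{auxiliary}. A twin with $k$ auxiliary variables is \emph{continuous} if some continuous map $[0,1]^n\to[0,1]^k$ extends each input to a valuation satisfying $\Phi$. If the extension is always unique, then the twin is continuous, because the graph of the extension map is compact.

\subsection{Rigid matrices}
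We call a matrix $A\in\R^{R\times m}$ \emph{rigid} if the following holds for every subspace $Y\subseteq\R^m$: the row vectors $\beta\in\R^R$ for which $\beta A$ agrees with some vector of $Y$ in at least $m/4$ coordinates span a space of dimension at most $8\dim Y$. Taking $Y=0$ shows that the rows of a rigid matrix are independent. This notion is a variant of the inner dimension of Paturi and Pudl\'ak \cite{PP2006}, and the next proof is the usual dimension count \cite{Val1977}.

\begin{lemma}\label{lem:rigid}
If $R\leq m/16$, then Lebesgue-almost every $A\in\R^{R\times m}$ is rigid.
\end{lemma}
\begin{proof}
If $A$ is not rigid, then for some $d\geq0$ and $\nu=8d+1\leq R$ we have $BA=CY+Z$. Here $B\in\R^{\nu\times R}$ has rank $\nu$, $C\in\R^{\nu\times d}$, $Y\in\R^{d\times m}$, and each row of $Z$ has at most $3m/4$ nonzero entries. Fix $d$, the support of $Z$, and the indices of $\nu$ independent columns of $B$; there are finitely many choices. Then $A$ is a rational function of $B$, $C$, $Y$, $Z$ and the $R-\nu$ rows of $A$ with the other indices. Since $R,d\leq m/16$, the number of these parameters is at most
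\[
\nu R+\nu d+dm+\tfrac34\nu m+(R-\nu)m\leq Rm-\tfrac18\nu m+dm<Rm.
\]
The image of such a function is a null set.
\end{proof}

\section{Three constructions of logical twins}\label{sec:upper}

Parts (a) and (b) below restate, in the present language, the constructions by naming \cite{PF2026} and by substitution \cite{ZB2026}. Part (c) shows what can be gained by giving up continuity.

\begin{theorem}\label{thm:upper}
Let $N$ be a network.
\begin{itemize}
\item[(a)] $N$ has a continuous twin with $nL+1$ auxiliary variables and length $O(n^2L)$.
\item[(b)] $N$ has a continuous twin with one auxiliary variable and length $O(n^{L+1})$.
\item[(c)] If $2\leq L\leq n$ and the parameters of $N$ are binary fractions with $n^{O(1)}$ digits, then $N$ has a twin with $O(nL/\log n)$ auxiliary variables and length $n^{O(\log L)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Divide the outputs of layer $j$ by $K^j$, for a large $K$. Each neuron then computes the positive part of an affine function of the previous layer whose coefficients have absolute sum at most $1$. This function is $\psi_+\odot\lnot\psi_-$, where $\psi_+$ and $\psi_-$ are the $\oplus$-sums of the positive and of the negative terms. The formula has length $O(n)$ and uses each neuron of the previous layer at most once. For the output neuron we get a formula $\psi$ with value $\theta p_{L+1}^+$, where $\theta=K^{-L-1}$. The constraint
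\begin{equation}\label{eq:output}
\theta\cdot Y\leftrightarrow(\psi\land\theta)
\end{equation}
forces $Y$ to have value $N(x)$, and we take $\phi=Y$. Linking each hidden neuron to a fresh variable by $\leftrightarrow$ gives (a), and substituting gives (b). In both cases the auxiliary variables are determined by the input.

For (c), let $b=\lceil\log n\rceil$. The constraint $\bigvee_{0\leq i<2^b}(Z\leftrightarrow i2^{-b})$ makes a variable $Z$ encode $b$ bits. Under it, the $2^b$-fold $\odot$-power of $Z\leftrightarrow i2^{-b}$ is the indicator of $Z=i2^{-b}$, so each bit is given by a formula of length $n^{O(1)}$. We use $\lceil nL/b\rceil$ such variables to guess one bit $\sigma_g$ for each hidden neuron $g$.

Replace the activation function of each $g$ by multiplication by $\sigma_g$. Every pre-activation becomes an affine function of $x$ whose coefficients are entries of a product of at most $L+1$ matrices. A product of two integer matrices has Boolean circuits of logarithmic depth \cite{Vol1999}. Hence the signs and binary digits of these coefficients have Boolean formulas in $\sigma$ of length $n^{O(\log L)}$, which may be written with $\lnot$ and $\oplus$. The product of a bit and $X_i$ is expressed by $\odot$. For a small enough $\theta$, we can thus write $\theta$ times the pre-activation of $g$ as the difference of the values of two formulas $\psi_{g,+}$ and $\psi_{g,-}$ of length $n^{O(\log L)}$. For each hidden $g$, add the constraints
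\[
\lnot\sigma_g\lor(\psi_{g,-}\to\psi_{g,+})\qquad\text{and}\qquad\sigma_g\lor(\psi_{g,+}\to\psi_{g,-}).
\]
The true activation pattern satisfies them. Conversely, by induction on the layers, they force all pre-activations to have their true values. The output is obtained as in \eqref{eq:output}.
\end{proof}

\section{Lower bounds at a rigid vertex}\label{sec:lower}

\subsection{Vertices and cascades}
A \emph{cascade} with widths $m_1,\ldots,m_\ell$ is a function of $z=\tuple{z_1,\ldots,z_\ell}$, with $z_j\in\R^{m_j}$, of the form
\[
F(z)=\lambda(z)+\sum_{j=1}^{\ell}a_j\cdot t_j^+,\qquad\text{where}\quad t_j=z_j+\sum_{i<j}A_{ji}t_i^+
\]
and $\lambda$ is linear. It is positively homogeneous. For $j<\ell$, let $A_j$ be the matrix obtained by stacking $A_{j+1,j},\ldots,A_{\ell,j}$. The cascade is \emph{rigid} if $A_1,\ldots,A_{\ell-1}$ are rigid and no entry of $a_\ell$ is zero.

Suppose that $\ell\geq2$. Write $z=\tuple{u,z'}$ with $u=z_1$, and put $\hat z(u)=\tuple{u,-A_1u^+}$. At $\hat z(u)$ we have $t_2=\cdots=t_\ell=0$. If $w=\tuple{u',z'}$ and the supports of $u$ and $u'$ are disjoint, then $t_2,\ldots,t_\ell$ are the same at $\hat z(u)+w$ as at $w$. Therefore
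\begin{equation}\label{eq:shift}
F(\hat z(u)+w)=F(\hat z(u))+F(w).
\end{equation}
Moreover, if $F$ is rigid, then $F(0,\cdot)$ is a rigid cascade with widths $m_2,\ldots,m_\ell$.

A \emph{vertex with $\ell$ layers} of a network $N$ is a point $x^*\in(0,1)^n$ with $0<N(x^*)<1$ at which exactly $m_j\geq1$ pre-activations of layer $j$ vanish for $j\leq\ell$, and none vanish in the later layers. We call these neurons \emph{critical}, and we call $\min_jm_j$ the \emph{width} of the vertex. Near $x^*$, all other neurons keep their signs. Each pre-activation is then an affine function of $x$ and of the outputs of the earlier critical neurons. Letting $t_j$ consist of the critical pre-activations of layer $j$, we obtain
\begin{equation}\label{eq:vertex}
N(x)=N(x^*)+\lambda(x-x^*)+F\bigl(M(x-x^*)\bigr)\qquad\text{near }x^*,
\end{equation}
for a linear form $\lambda$ and a cascade $F$. Here $M$ is the Jacobian matrix of the critical pre-activations when the outputs of all critical neurons are frozen at $0$. The vertex is \emph{rigid} if $M$ and $F$ are rigid.

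\subsection{Forests and their reductions}
By a \emph{forest} in the variables $x$ and $y=\tuple{y_0,\ldots,y_k}$ we mean a finite rooted forest in which every node $g$ has an affine \emph{label} $\lambda_g(x,y)$, and every node other than a root has a \emph{gate} $\tau_g\in\{\max(0,\cdot),\min(0,\cdot)\}$. The \emph{value} of $g$ is
\[
\pi_g=\lambda_g+\sum_{g'\text{ child of }g}\tau_{g'}(\pi_{g'}).
\]
A \emph{solution over $x$} is a point $\tuple{x,y}$ at which all roots have value $0$. The solutions form a finite union of closed convex polyhedra. The \emph{$x$-part} of a label is its vector of coefficients of $x$. Throughout this section, $\kappa=k+1$.

A forest is \emph{sound} for a function $f$ if $y_0=f(x)$ at every solution over a point $x$ of the domain of $f$. A finite family of forests \emph{represents} $f$ if all its members are sound for $f$ and, over each point of the domain, some member has a solution. A \emph{selection} is a continuous map $x\mapsto y(x)$ whose graph consists of solutions.

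\begin{lemma}\label{lem:translate}
If $N$ has a twin with $k$ auxiliary variables and length $S$, then $N$ is represented by one forest with at most $5S$ nodes, in which the $x$-parts of the labels have at most $S$ nonzero entries in total. If the twin is continuous, this forest has a selection on $[0,1]^n$.
\end{lemma}
\begin{proof}
Write $a\oplus b$ as $1+\min(0,a+b-1)$. Push negations and scalars down to the variables, exchanging the two gates when a negative factor passes through them. Each occurrence of $\oplus$ gives one node, and each occurrence of a variable contributes to one label. We take roots with values $\psi-1$ for $\psi\in\Phi$, a root with value $\phi-y_0$, and roots with values $\min(0,y_i)$ and $\max(0,y_i-1)$ for $1\leq i\leq k$. There are at most $S+4k\leq5S$ nodes.
\end{proof}

Let $P$ be a solution of a forest $T$. If $\pi_g(P)\neq0$, then near $P$ the function $\tau_g(\pi_g)$ is identically $0$ or identically $\pi_g$. In the first case, delete $g$ with its descendants. In the second, unless $g$ has been deleted, contract the edge from $g$ to its parent and add their labels. Call the result $T_P$. Its nodes are pairwise disjoint connected sets of nodes of $T$, and each is labeled by the sum of the labels of its members. Near $P$, the forests $T$ and $T_P$ have the same solutions. All values in $T_P$ vanish at $P$, and consequently
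\begin{equation}\label{eq:vanish}
\text{every label of $T_P$ vanishes at $P$.}
\end{equation}
Given a linear map $Q$ into the $x$-space, the \emph{reduction} of $T$ at $P$ along $Q$ is obtained from $T_P$ by replacing each label $\lambda$ with $\tuple{w,y}\mapsto\lambda(P+\tuple{Qw,y})$. By \eqref{eq:vanish}, its labels have no constant terms. We call such a forest \emph{linear}. The solutions of a linear forest are closed under multiplication by positive scalars.

\begin{example}
The equation $y_0=(z+u^+)^+$ is described by a path whose labels, starting from the root, are $-y_0$, $z$ and $u$. At $\tuple{u,z,y_0}=\tuple{1,-1,0}$, the last node is contracted into its parent, which gets the label $z+u$. At $\tuple{-1,0,0}$, it is deleted. In both cases the middle node survives and one other node is used up. The proofs below show that such a cost can rarely be avoided.
\end{example}

\begin{lemma}\label{lem:reduce}
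Let a finite family of forests represent $f$, and let $x^\circ$ be an interior point of the domain of $f$. Suppose that $f(x^\circ+Qw)=f(x^\circ)+F(w)$ for all small $w$, where $F$ is positively homogeneous. Then the reductions along $Q$ at all solutions over $x^\circ$ represent $F$. If a member has a selection $y(\cdot)$ near $x^\circ$, then its reduction at $\tuple{x^\circ,y(x^\circ)}$ has a selection near $0$ and represents $F$ by itself.
\end{lemma}
\begin{proof}
A reduction is determined by the signs of the values at $P$, so there are finitely many. If $\tuple{w,y}$ is a solution of the reduction of $T$ at $P$, then $P+\varepsilon\tuple{Qw,y}$ is a solution of $T$ for small $\varepsilon>0$. Hence $y_0=F(w)$, which proves soundness.

Given $w$, some polyhedron of solutions of some member has a projection that contains $x^\circ+\varepsilon Qw$ for arbitrarily small $\varepsilon>0$. This projection is closed. So the polyhedron contains a segment from a point $P$ over $x^\circ$ to a point over some $x^\circ+\varepsilon Qw$. The initial part of the segment gives a solution of the reduction at $P$ over a positive multiple of $w$, and hence over $w$.

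For the last statement, $w\mapsto y(x^\circ+Qw)-y(x^\circ)$ is a selection near $0$, by continuity. Scaling gives a solution over every $w$.
\end{proof}

The next proof uses the idea of parallel tree contraction \cite{MR1985}.

\begin{lemma}\label{lem:count}
For fixed $x^\circ$ and $Q$, a forest with at most $s\geq3$ nodes has at most $2^{6\kappa\log^2s}$ reductions at solutions over $x^\circ$.
\end{lemma}
\begin{proof}
We count the sign vectors of the values as $y$ ranges over $\R^\kappa$. Call a node \emph{low} if neither it nor any of its descendants has more than one child. The value of a low node is the sum of the labels along some downward path starting from it. There are at most $s^2$ such sums. Their signs determine, from the bottom up, which sum gives the value of each low node, and also the sign of that value. A list of $s^2$ affine functions on $\R^\kappa$ has at most $(2s^2+1)^\kappa$ sign vectors.

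Fix one of them. We may then remove the low nodes and absorb their contributions, which are now affine, into the labels of their parents. Each leaf of the remaining forest had at least two children, so the number of leaves is at least halved. Nothing remains after $\log s+1$ rounds, and $(2s^2+1)^{\kappa(\log s+1)}\leq2^{6\kappa\log^2s}$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let finitely many forests be given, and let $O$ be a nonempty relatively open subset of an affine subspace with direction space $V$. There is $x^\circ\in O$ such that, for every given forest $T$ and every solution $P$ over $x^\circ$, the $x$-parts of the labels of $T_P$, restricted to $V$, span a space of dimension at most $\kappa$.
\end{lemma}
\begin{proof}
Only finitely many sets of labels can occur in the forests $T_P$. For each of them, consider the linear combinations of its labels in which all coefficients of $y$ cancel. Either they all vanish on the affine subspace, or their common zeros in it lie in a proper affine subspace. Choose $x^\circ\in O$ outside all these proper subspaces. By \eqref{eq:vanish}, the first alternative holds for every $T_P$ with $P$ over $x^\circ$. So the $y$-part of a combination of labels determines the restriction of its $x$-part to $V$.
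\end{proof}

\subsection{The first and the last step}
A linear forest has \emph{type $\tuple{H,d}$} if there is a space $U$ of linear forms, of dimension at most $d$, that contains $y_0,\ldots,y_k$ and the labels of all but at most $H$ nodes. Having fixed $U$, we call the exceptional nodes \emph{heavy} and the others \emph{light}.

\begin{lemma}\label{lem:first}
Suppose that $N$ has a rigid vertex, and a twin with $k$ auxiliary variables and length $S$. Put $s=5S$. Then a rigid cascade with the same widths $m_1,\ldots,m_\ell$ is represented by at most $2^{6\kappa\log^2s}$ linear forests of type $\tuple{2S/n,10\kappa}$, each with at most $s$ nodes. If the twin is continuous, one such forest, with a selection near $0$, suffices.
\end{lemma}
\begin{proof}
Let $T$ be the forest of Lemma~\ref{lem:translate}. Choose $x^\circ$ by Lemma~\ref{lem:generic} in a small neighborhood of $x^*$ in $x^*+\ker M$, and let $Q$ be a right inverse of $M$. By \eqref{eq:vertex}, $N(x^\circ+Qz)-N(x^\circ)=\lambda(Qz)+F(z)$ for small $z$, and the right-hand side is a rigid cascade. In view of Lemmas~\ref{lem:reduce} and~\ref{lem:count}, it remains to check the type.

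Let $P$ be a solution over $x^\circ$. By the choice of $x^\circ$, there is a space $Y\subseteq\R^n$ of dimension at most $\kappa$ such that the $x$-part of each label of $T_P$ has the form $\alpha=\beta M-v$, with $v\in Y$. At most $2S/n$ nodes have an $\alpha$ with more than $3n/4$ nonzero entries. For each other node, $\beta M$ agrees with $v$ in at least $n/4$ coordinates. By rigidity, these $\beta$ span at most $8\kappa$ dimensions, so these $\alpha$ span at most $9\kappa$. Substituting $Qz$ and adding $y_0,\ldots,y_k$ gives the space $U$.
\end{proof}

\begin{lemma}\label{lem:last}
If a rigid cascade with a single layer, of width $m$, is represented by linear forests of type $\tuple{H,d}$, then $H+d\geq m$.
\end{lemma}
\begin{proof}
Otherwise, each forest has a vector $v\neq0$ annihilated by the $z$-parts of all its labels. Choose $z$ such that, for each of these finitely many $v$, the ratios $z_i/v_i$ with $v_i\neq0$ are distinct. Some forest has a solution $\tuple{z,y}$. With its vector $v$, the point $\tuple{z+\theta v,y}$ is a solution for every $\theta\in\R$. So $F(z+\theta v)$ is constant in $\theta$. But $F$ is a linear form plus a combination of the functions $z_i^+$ with nonzero coefficients. Hence the slope changes at each $\theta=-z_i/v_i$, a contradiction.
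\end{proof}

\subsection{Continuous twins}
We eliminate the first layer of a cascade one neuron at a time, and compare each step with the step that we did not take.

\begin{lemma}\label{lem:contstep}
Let $F$ be a rigid cascade with at least two layers and first width $m$. Suppose that $F$ is represented by a linear forest of type $\tuple{H,d}$ with a selection near $0$, and that $24d\leq m$. Then $F(0,\cdot)$ is represented by a linear forest of type $\tuple{24H/m,9\kappa}$ with a selection near $0$.
\end{lemma}
\begin{proof}
Let $T_0$ be the given forest, let $A=A_1$, and let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs. We define linear forests $T_1,\ldots,T_m$ such that $T_i$ has a selection near $0$ and represents the restriction of $F$ to $u_1=\cdots=u_i=0$. Given $T_{i-1}$ and its selection $y(\cdot)$, choose $\varepsilon>0$ so that both points $\hat z(\pm\varepsilon e_i)$ are interior to the domain of $y(\cdot)$. Put
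\[
y_i^\pm=y\bigl(\hat z(\pm\varepsilon e_i)\bigr),\qquad
P_i^\pm=\tuple{\hat z(\pm\varepsilon e_i),y_i^\pm},\qquad
\zeta_i=(y_i^++y_i^-)/\varepsilon .
\]
These objects depend only on $\sigma_1,\ldots,\sigma_{i-1}$. Let $T_i$ be the reduction of $T_{i-1}$ at $P_i^{\sigma_i}$ along the inclusion of the subspace $u_i=0$. It has the required properties by \eqref{eq:shift} and Lemma~\ref{lem:reduce}. By \eqref{eq:vanish}, the translation in this reduction does not change the labels. So each label of $T_i$ is a sum of labels of $T_{i-1}$ with $u_i$ set to $0$.

A node of $T_i$ is \emph{heavy} if it contains a heavy node of $T_0$, and \emph{light} otherwise. The point $P_i^\pm$ \emph{hits} a node of $T_{i-1}$ if the label of that node is nonzero at $P_i^\pm$. The point is \emph{special} if it hits a light node. Let $\nu_i^\pm$ be the number of nodes hit by $P_i^\pm$ if this point is not special, and $0$ if it is.

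We first bound what happens at the points actually chosen. The labels of the light nodes of $T_i$ are restrictions of sums of light labels of $T_{i-1}$, and these sums vanish at $P_i^{\sigma_i}$. So the dimension of the span of the light labels never increases, and it decreases whenever $P_i^{\sigma_i}$ is special. Hence at most $d$ of the chosen points are special. If $P_i^{\sigma_i}$ is not special, all nodes that it hits are heavy. By \eqref{eq:vanish}, each of them is deleted or merged with another node that is hit. The number of heavy nodes, which never increases, thus drops by at least $\nu_i^{\sigma_i}/2$. Hence $\sum_i\nu_i^{\sigma_i}\leq2H$.

Call $i$ \emph{ordinary} if neither $P_i^+$ nor $P_i^-$ is special. Since $\sigma_i$ is independent of $T_{i-1}$ and $P_i^\pm$, the expected number of indices that are not ordinary is at most $2d$, and $\E\sum_i(\nu_i^++\nu_i^-)\leq4H$. By Markov's inequality, we may fix the signs so that
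\begin{equation}\label{eq:markov}
\#\{i: i\text{ is not ordinary}\}\leq6d\leq\frac m4
\qquad\text{and}\qquad
\sum_i(\nu_i^++\nu_i^-)\leq12H .
\end{equation}

Now consider a node of $T_{i-1}$, with label $\alpha u+\beta z'+\gamma y$, that is hit by neither $P_i^+$ nor $P_i^-$. Then
\[
\varepsilon\alpha_i-\varepsilon(\beta A)_i+\gamma y_i^+=0
\qquad\text{and}\qquad
-\varepsilon\alpha_i+\gamma y_i^-=0 .
\]
Adding these equations gives
\begin{equation}\label{eq:column}
(\beta A)_i=\gamma\zeta_i .
\end{equation}
Say that a node of $T_m$ is \emph{disturbed at $i$} if it contains a node of $T_{i-1}$ hit by $P_i^+$ or $P_i^-$. Equation \eqref{eq:column} is preserved by sums, so it holds for the label $\beta z'+\gamma y$ of every node of $T_m$ that is not disturbed at $i$.

At an ordinary $i$, at most $\nu_i^++\nu_i^-$ nodes of $T_m$ are disturbed. By \eqref{eq:markov}, at most $24H/m$ nodes are disturbed at more than $m/2$ ordinary indices. Each other node satisfies \eqref{eq:column} for at least $m/4$ indices. For such a node, $\beta A$ agrees in at least $m/4$ coordinates with a vector in the row space of the $\kappa\times m$ matrix with columns $\zeta_1,\ldots,\zeta_m$. By rigidity, these $\beta$ span at most $8\kappa$ dimensions. Thus $T_m$ has the stated type.
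\end{proof}

\begin{theorem}\label{thm:cont}
Let $N$ have a rigid vertex with $\ell$ layers and width $m$. Every continuous twin of $N$ with $k$ auxiliary variables, where $240(k+1)\leq m$, has length at least $n(m/24)^\ell$.
\end{theorem}
\begin{proof}
Let $S$ be the length. Apply Lemma~\ref{lem:first}, and then Lemma~\ref{lem:contstep} $\ell-1$ times; at each application, $24d\leq240\kappa\leq m$. Lemma~\ref{lem:last} gives
\[
\frac{2S}{n}\Bigl(\frac{24}{m}\Bigr)^{\ell-1}\geq m-10\kappa\geq\frac m2 .\qedhere
\]
\end{proof}

\subsection{Arbitrary twins}
Without a selection, the auxiliary variables may anticipate later steps, and the preceding comparison is unavailable. We therefore eliminate a whole layer at once and keep all the reductions.

\begin{lemma}\label{lem:genstep}
Let $F$ be a rigid cascade with at least two layers and first width $m$. Suppose that $F$ is represented by $K$ linear forests of type $\tuple{H,d}$, each with at most $s\geq3$ nodes. Let $q\geq1$ be an integer with
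\begin{equation}\label{eq:union}
K(s2^q)^{17d}<e^{m/8}.
\end{equation}
Then $F(0,\cdot)$ is represented by at most $K2^{6\kappa\log^2s}$ linear forests of type $\tuple{H/q,17d}$, each with at most $s$ nodes.
\end{lemma}
\begin{proof}
Let $A=A_1$. In each forest, repeatedly mark a lowest node whose remaining subtree has at least $q$ heavy nodes, and set that subtree aside. At most $H/q$ nodes are marked, and their removal leaves components with fewer than $q$ heavy nodes each. The \emph{list} of the forest consists of all sums of labels of heavy nodes lying in one component, including the empty sum. It has at most $s2^q$ members.

For $\sigma\in\{0,1\}^m$, let $D_\sigma$ be the diagonal matrix with diagonal $\sigma$, and let $V_\sigma=\{\tuple{u,-AD_\sigma u}:u\in\R^m\}$. A form $\alpha u+\beta z'$ restricts on $V_\sigma$ to the row vector $\alpha-\beta AD_\sigma$. Consider a tuple of $16d+1$ members of one list whose vectors $\beta$ are linearly independent. Call $\sigma$ \emph{bad} for the tuple if its vectors $\alpha-\beta AD_\sigma$ span at most $d$ dimensions.

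Suppose that $\sigma$ and $\sigma'$ are both bad for the tuple. Subtracting, we see that the vectors $\beta A(D_\sigma-D_{\sigma'})$ span at most $2d$ dimensions, and so do the vectors $\beta A(D_\sigma-D_{\sigma'})^2$. The latter agree with $\beta A$ wherever $\sigma$ and $\sigma'$ differ. By rigidity, $\sigma$ and $\sigma'$ differ in fewer than $m/4$ coordinates. By Hoeffding's inequality, a fraction of at most $e^{-m/8}$ of all $\sigma$ is therefore bad for the tuple. By \eqref{eq:union}, we may fix a $\sigma$ that is bad for no tuple of any forest.

Let $O\subseteq V_\sigma$ consist of the points $\hat z(u)$ with $u_i>0$ when $\sigma_i=1$ and $u_i<0$ when $\sigma_i=0$. Choose $z^\circ\in O$ by Lemma~\ref{lem:generic}. Take all reductions at solutions over $z^\circ$ along the inclusion of the subspace $u=0$. They represent $F(0,\cdot)$ by \eqref{eq:shift} and Lemma~\ref{lem:reduce}, and Lemma~\ref{lem:count} bounds their number.

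Consider one of the forests $T_P$. At most $H/q$ of its nodes contain a marked node. Each other node is connected and so lies in one component. Its label is thus the sum of a member of the list and a form in $U$. On $V_\sigma$, the $z$-parts of the labels of $T_P$ span at most $\kappa$ dimensions, and those of $U$ span at most $d-\kappa$. So the $z$-parts of the members of the list that occur in this way span at most $d$ dimensions on $V_\sigma$. By the choice of $\sigma$, their vectors $\beta$ span at most $16d$ dimensions. Together with the restriction of $U$ to $u=0$, they give a space of dimension at most $17d$, as required.
\end{proof}

\begin{theorem}\label{thm:gen}
Let $N$ have a rigid vertex with $\ell$ layers and width $m$, and let $q\geq1$ be an integer with $24\cdot17^\ell(k+1)q\leq m$. Every twin of $N$ with $k$ auxiliary variables has length at least $\min\{2^{\sqrt q}/5,\ nq^\ell\}$.
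\end{theorem}
\begin{proof}
Let $S$ be the length and $s=5S$. We may assume that $\log^2s\leq q$. Apply Lemma~\ref{lem:first}, and then Lemma~\ref{lem:genstep} $\ell-1$ times. At the $j$-th application, $K\leq2^{6j\kappa q}$ and $d=10\cdot17^{j-1}\kappa$. Since $j<\ell$, the binary logarithm of the left-hand side of \eqref{eq:union} is at most
\[
6\ell\kappa q+17^\ell\kappa\cdot2q\leq3\cdot17^\ell\kappa q\leq m/8,
\]
so \eqref{eq:union} holds. Lemma~\ref{lem:last} now gives $2S/(nq^{\ell-1})\geq m-17^\ell\kappa\geq m/2\geq2q$.
\end{proof}

\section{Logical twins of random networks}\label{sec:random}

We use the following standard facts \cite{Led2001,Ver2018}, along with Chernoff bounds for binomial and $\chi^2$ variables. An $n\times n$ matrix of independent centered Gaussians of variance $2/n$ has operator norm at most $3$ with probability $1-e^{-\Omega(n)}$. If $\gamma$ is a standard Gaussian vector, $\psi$ is $1$-Lipschitz, and $a$ is the mean or a median of $\psi(\gamma)$, then
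\begin{equation}\label{eq:conc}
\Pr[\psi(\gamma)\leq a-t]\leq e^{-t^2/2}\qquad(t\geq0).
\end{equation}
We also use \v{S}id\'ak's inequality \cite{Sid1967}: the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. The way in which we combine it with \eqref{eq:conc} is borrowed from Rothvoss \cite{Rot2017}.

\begin{lemma}\label{lem:vertex}
For every $\eta>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. If $1\leq\ell\leq L\leq\sqrt n$ and $\ell\leq c\log n$, then, with probability at least $1-\eta$, a random unsaturated network has a rigid vertex with $\ell$ layers and width at least $c^\ell n$.
\end{lemma}
\begin{proof}
We work with an unconditioned random network until the end. Put $\Lambda=3^\ell$ and $\delta=c_1^\ell$, where $c_1>0$ is sufficiently small in terms of $\eta$. Choose $c$ much smaller than $c_1$, so that $\delta n\geq\sqrt n$, $\Lambda^6\leq\sqrt n$ and
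\[
m=\bigl\lfloor\delta n/(4\cdot17^\ell)\bigr\rfloor\geq c^\ell n .
\]
Put $m_0=n$ and $m_j=17^{\ell-j}m$ for $1\leq j\leq\ell$. Then
\begin{equation}\label{eq:widths}
m_{j+1}+\cdots+m_\ell\leq m_j/16\qquad(0\leq j<\ell).
\end{equation}
Below, ``with high probability'' means with probability $1-o(1)$, uniformly in $\ell$ and $L$. The symbols $p_j$ and $h_j$ without an argument denote values at $x^0$.

\smallskip
\emph{Step 1: the center of the cube.} Given the earlier layers, the entries of $p_j$ are independent centered Gaussians of variance $\rho_j^2=2(\|h_{j-1}\|^2+1)/n$. We have $\rho_1^2=1/2+2/n$ and $\rho_{j+1}^2=Z_j\rho_j^2+2/n$, where $Z_j$ is independent of $\rho_j$ and has mean $1$ and variance $5/n$. So $\rho_j^2$ has mean $1/2+2j/n$ and variance $O(j/n)$. By Chebyshev's inequality, with high probability $\rho_j\in[1/2,1]$ for all $j\leq\ell$ and for $j=L+1$. In particular, $N$ is unsaturated with probability at least $1/4$.

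For $j\leq\ell$, let $B_j$ be the set of neurons of layer $j$ with pre-activation in $[-\delta,\delta]$, and let $I_j$ be the set of those with pre-activation above $\delta$. With high probability, for all $j\leq\ell$, no pre-activation is $0$, $|B_j|\leq2\delta n$, $|I_j|\geq n/3$, and at least $\delta n/4$ members of $B_j$ have negative pre-activation. Let $C_j$ consist of the first $m_j$ of these. They will be the critical neurons. Let $B$ and $C$ be the disjoint unions of the $B_j$ and of the $C_j$.

\smallskip
\emph{Step 2: a linear system.} Condition on $p_1,\ldots,p_\ell$. The restriction of $W_j$ to $h_{j-1}^\perp$ is independent of $W_jh_{j-1}+b_j$. We may therefore assume that $W_j$ agrees on $h_{j-1}^\perp$ with a matrix $G_j$, where $G_1,\ldots,G_\ell$ have conditionally independent centered Gaussian entries of variance $2/n$. Let $\Pi_j$ be the coordinate projection onto $I_j$, let $J_0$ be the identity, and let $J_j=\Pi_jG_jJ_{j-1}$. Put
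\[
E=\{\xi\in\R^n: J_j\xi\perp h_j\text{ for }0\leq j<\ell\}.
\]
Let $\Gamma$ be the matrix formed by the rows of the $G_jJ_{j-1}$ indexed by the $B_j$. Let $\mathcal G$ consist of all the other rows of these matrices and the $n$ coordinate vectors. Define $b\in\R^B$ to be minus the pre-activation on $C$, and $0$ elsewhere. Then $\|b\|\leq\delta\sqrt{2\delta\ell n}$.

Suppose that
\begin{equation}\label{eq:system}
\xi\in E,\qquad\Gamma\xi=b,\qquad|g\cdot\xi|\leq\delta/2\quad\text{for all }g\in\mathcal G,
\end{equation}
and put $x^*=x^0+\xi\in(0,1)^n$. By induction on $j\leq\ell$,
\[
p_j(x^*)=p_j+G_jJ_{j-1}\xi\qquad\text{and}\qquad h_j(x^*)=h_j+J_j\xi .
\]
Indeed, pre-activations outside $B_j$ keep their signs, those in $B_j\setminus C_j$ do not move, and those in $C_j$ move from a negative value to $0$. So exactly the neurons of $C$ vanish at $x^*$ in the first $\ell$ layers. The same induction shows that, if $\xi'\in E$ and $\Gamma\xi'$ is supported on $C$, then $M\xi'$ is the restriction of $\Gamma\xi'$ to $C$. Hence $M$ is onto provided that $\Gamma E=\R^B$.

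\smallskip
\emph{Step 3: solving the system.} Condition further on the rows of the $G_j$ outside the $B_j$. This fixes the $J_j$, $E$ and $\mathcal G$. With high probability, the $J_j$ and the members of $\mathcal G$ have norm at most $\Lambda$. Also, $\Pi_jG_j$ multiplies the squared norm of a fixed vector by $\frac2n\chi^2_{|I_j|}$, which is at least $1/2$ with probability $1-e^{-\Omega(n)}$. Applying this to the columns, we get $\|J_j\|_F^2\geq2^{-j}n$ for all $j\leq\ell$ with high probability. Since $E$ has codimension at most $\ell$, the orthogonal projection $\Pi_E$ onto $E$ satisfies
\[
\|J_j\Pi_E\|_F^2\geq2^{-\ell}n-\ell\Lambda^2\geq n/\Lambda .
\]

Put $\omega=64\Lambda^5$ and
\[
K_0=\{\xi\in E:|g\cdot\xi|\leq\omega\text{ for all }g\in\mathcal G\},\qquad
K=\{\xi\in K_0:\|\xi\|\leq2\sqrt n\}.
\]
Let $\gamma$ be a standard Gaussian vector in $E$. By the inequalities of \v{S}id\'ak and Chebyshev,
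\[
\Pr[\gamma\in K_0]\geq(1-\Lambda^2/\omega^2)^{(\ell+1)n}\geq\exp\bigl(-2(\ell+1)n\Lambda^2/\omega^2\bigr).
\]
Applying \eqref{eq:conc} to the distance from $K_0$, we obtain
\[
\E\operatorname{dist}(\gamma,K_0)\leq2\Lambda\sqrt{(\ell+1)n}/\omega\leq\sqrt n/(32\Lambda^3).
\]

Fix a unit vector $v=\tuple{v_1,\ldots,v_\ell}\in\R^B$. The rows of the $G_j$ indexed by the $B_j$ are still independent Gaussians. So $\Pi_E\Gamma^{\mathsf T}v$ is distributed as $\sqrt{2/n}\,\Sigma^{1/2}\gamma$, where
\[
\Sigma=\sum_{j=1}^{\ell}\|v_j\|^2\,\Pi_EJ_{j-1}^{\mathsf T}J_{j-1}\Pi_E .
\]
We have $\|\Sigma\|\leq\Lambda^2$ and $\operatorname{tr}\Sigma\geq n/\Lambda$. Thus $\gamma\cdot\Sigma^{1/2}\gamma$ has mean at least $n/\Lambda^2$ and variance at most $2\Lambda^2n$. With probability greater than $1/2$, we therefore have simultaneously
\[
\gamma\cdot\Sigma^{1/2}\gamma\geq\frac{n}{2\Lambda^2},\qquad
\|\gamma\|\leq2\sqrt n,\qquad
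\operatorname{dist}(\gamma,K_0)\leq\frac{\sqrt n}{8\Lambda^3}.
\]
In that case the point of $K_0$ nearest to $\gamma$ has norm at most $\|\gamma\|$, and so lies in $K$. It shows that
\[
\psi(\gamma)=\max_{\xi\in K}\ \xi\cdot\Sigma^{1/2}\gamma\geq\frac{n}{2\Lambda^2}-2\Lambda\sqrt n\cdot\frac{\sqrt n}{8\Lambda^3}=\frac{n}{4\Lambda^2}.
\]
The function $\psi$ is $2\Lambda\sqrt n$-Lipschitz. By \eqref{eq:conc},
\[
\Pr\Bigl[\max_{\xi\in K}\ v\cdot\Gamma\xi<\frac{\sqrt n}{8\Lambda^2}\Bigr]\leq\exp\Bigl(-\frac{n}{512\Lambda^6}\Bigr).
\]

The unit sphere of $\R^B$ has a net of mesh $1/(64\Lambda^3)$ with at most $(200\Lambda^3)^{2\delta\ell n}$ points. For small $c_1$, the union bound over this net tends to $0$. Also, $\|\Gamma\|\leq2\Lambda$ with high probability, and then the maximum above is a $4\Lambda\sqrt n$-Lipschitz function of $v$. So, with high probability, it is at least $\sqrt n/(16\Lambda^2)$ for every unit vector $v$. The compact convex set $\Gamma K$ then contains the ball of that radius about $0$, and in particular $\Gamma E=\R^B$. For small $c_1$,
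\[
\frac{\delta}{2\omega}\cdot\frac{\sqrt n}{16\Lambda^2}\geq\delta\sqrt{2\delta\ell n}\geq\|b\| .
\]
Hence \eqref{eq:system} has a solution in $\frac{\delta}{2\omega}K$. We define $x^*$ by the solution of least norm.

\smallskip
\emph{Step 4: the later layers.} The layers after the $\ell$-th are independent of $x^*$. Almost surely none of their pre-activations vanishes at $x^*$. With probability at least $1-L2^{-n}$, each of the later hidden layers has an active neuron there.

For real $p,p'$ we have $(p^+-p'^+)^2+((-p)^+-(-p')^+)^2\leq(p-p')^2$. By the symmetry of the Gaussian distribution, a later hidden layer therefore does not increase the expected squared distance between its outputs at $x^*$ and at $x^0$ beyond that between its inputs. Since $\|h_\ell(x^*)-h_\ell\|^2\leq\delta^2n$, it follows that $\E(p_{L+1}(x^*)-p_{L+1})^2\leq2\delta^2$. So $|p_{L+1}(x^*)-p_{L+1}|>\sqrt\delta$ with probability at most $2\delta$. By Step~1, $p_{L+1}$ is within $\sqrt\delta$ of $\{0,1\}$ with probability at most $4\sqrt\delta+o(1)$. Thus, except with probability $6\sqrt\delta+o(1)$, if $N$ is unsaturated then $x^*$ is a vertex.

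\smallskip
\emph{Step 5: rigidity.} Fix any pattern of signs of the hidden neurons with $m_j$ zeros in layer $j\leq\ell$ and none later. For this pattern, the entries of $A_0=M$, of $A_1,\ldots,A_{\ell-1}$ and of $a_\ell$ are polynomials in the weights. For $0\leq j<\ell$ we have $A_j=\Psi_jW'_{j+1}$. Here $W'_1=W_1$, and for $j\geq1$ the matrix $W'_{j+1}$ consists of the columns of $W_{j+1}$ indexed by the critical neurons of layer $j$. The matrix $\Psi_j$ sends a change of $p_{j+1}$ to the resulting change of the critical pre-activations in layers $j+1,\ldots,\ell$, propagated through active neurons only. It depends only on the pattern and on $W_{j+2},\ldots,W_\ell$.

Conditionally on a surjective $\Psi_j$, the matrix $A_j$ has a density. By \eqref{eq:widths} and Lemma~\ref{lem:rigid}, it is then almost surely rigid. The rows of $M$ that belong to layers $j+1,\ldots,\ell$ factor through $\Psi_j$, so every $\Psi_j$ is surjective when $M$ is. Finally, if every later hidden layer has an active neuron, each entry of $a_\ell$ is a nonzero polynomial and is almost surely nonzero. There are finitely many patterns, so these conclusions hold almost surely for the pattern at $x^*$. Hence the vertex found above is rigid.

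Conditioning on $N$ being unsaturated, the probability of failure is at most $24\sqrt\delta+o(1)\leq\eta$.
\end{proof}

Twins in plain or rational \L{}ukasiewicz logic describe functions with rational coefficients. The next lemma transfers the result to rational networks of polynomial encoding length.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_0$ such that Lemma~\ref{lem:vertex} also holds when all parameters are first rounded to $n^{C_0}$ or more binary places.
\end{lemma}
\begin{proof}
Consider the property of being unsaturated, and the property of being unsaturated and having a rigid vertex with the above $m_1,\ldots,m_\ell$. Each is defined over the real field by an $\exists\forall$ formula with $n^{O(1)}$ variables and $2^{n^{O(1)}}$ polynomials of degree $n^{O(1)}$. The existential block gives $x^*$, which determines the sign pattern. The universal block ranges over the matrices $B$, $C$, $Y$ in the proof of Lemma~\ref{lem:rigid}.

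With a bounded number of quantifier blocks, quantifier elimination turns such a formula into one with $2^{n^{O(1)}}$ polynomials of degree $2^{n^{O(1)}}$ \cite{Ren1992}. So, when all parameters but one are fixed, the truth value changes at no more than $2^{n^{O(1)}}$ points. Now round the parameters one at a time to $t$ binary places. A step can change the truth value only if the current parameter lies within $2^{-t}$ of one of these points. This parameter is independent of the others and has density at most $\sqrt n$. The probability of any change is therefore at most $2^{n^{O(1)}-t}$, which is $o(1)$ for a suitable $C_0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $1\leq\ell\leq L\leq\sqrt n$ and $\ell\leq c\log n$, and put $\mu=c^\ell n$. Let $N$ be a random unsaturated network, with real parameters or rounded as in Lemma~\ref{lem:round}. Then, with probability at least $1-\eta$, every twin of $N$ with $k\leq\mu-1$ auxiliary variables and length $S$ satisfies:
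\begin{itemize}
\item[(a)] $S\geq n\mu^\ell$, if the twin is continuous;
\item[(b)] $S\geq\min\{2^{\sqrt r},\ nr^\ell\}$ in all cases, where $r=\mu/(k+1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take the constant of Lemmas~\ref{lem:vertex} and~\ref{lem:round} and divide it by $7000$. With probability at least $1-\eta$, there is a rigid vertex with $\ell$ layers and width $m\geq7000^\ell\mu$. Part (a) follows from Theorem~\ref{thm:cont}. For (b), apply Theorem~\ref{thm:gen} with $q=\lceil16r\rceil$. Since $r\geq1$, we have $24\cdot17^\ell(k+1)q\leq24\cdot17^{\ell+1}\mu\leq m$ and $\sqrt q\geq\sqrt r+3$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\eta>0$, and let $N$ be a random unsaturated network, with real parameters or rounded as in Lemma~\ref{lem:round}. For all sufficiently large $n$, each of the following holds with probability at least $1-\eta$.
\begin{itemize}
\item[(a)] Let $L$ be fixed. For $1\leq k\leq c'n$, the shortest continuous twin of $N$ with at most $k$ auxiliary variables has length $\Theta(n^{L+1})$. Here $c'>0$ and the implied constants depend only on $L$ and $\eta$.
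\item[(b)] Let $0<\varepsilon<1$ be fixed and $L\leq\sqrt n$. Every twin of $N$ with at most $n^{1-\varepsilon}$ auxiliary variables has length at least $n^{c'\min\{L,\log n\}}$, where $c'>0$ depends only on $\varepsilon$ and $\eta$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), use Theorem~\ref{thm:main}(a) with $\ell=L$, and Theorem~\ref{thm:upper}(b). For (b), take $\ell=\min\{L,\lfloor c''\log n\rfloor\}$, with $c''\leq c$ small enough that $c^\ell\geq n^{-\varepsilon/2}$. Then $r\geq n^{\varepsilon/3}$ in Theorem~\ref{thm:main}(b), so $nr^\ell\geq n^{\varepsilon\ell/3}$ and $2^{\sqrt r}\geq n^{\log n}$ for large $n$.
\end{proof}

Continuity cannot be dropped from part (a). For a large fixed $L$ and parameters rounded to $n^{C_0}$ places, Theorem~\ref{thm:upper}(c) gives a twin with $o(n)$ auxiliary variables whose length $n^{O(\log L)}$ is far below $n^{L+1}$.

\section{Final remarks and conclusions}\label{sec:final}

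We have shown that the auxiliary variables of a polynomial-size logical twin are largely unavoidable for random unsaturated networks. At fixed depth, a continuous twin gains only a constant factor over substitution until it has linearly many of them. When $L\to\infty$ and $L\leq\sqrt n$, no twin with $n^{1-\varepsilon}$ of them has polynomial length. Randomness of the network was used only to find a rigid vertex, so Theorems~\ref{thm:cont} and~\ref{thm:gen} apply to any network that has one. We have not proved that trained networks have such vertices, nor that the networks in the experiments of \cite{PF2026}, whose weights are not centered, have them.

Three further questions remain open. First, for arbitrary twins with $k=n^{1-\varepsilon}$ and fixed $L$, our bound is of order $n(n/k)^L$, and we do not know whether the order $n^{L+1}$ persists in this range. Second, our bounds stop growing at depth about $\log n$, because rigidity requires the numbers of critical neurons to decrease geometrically from layer to layer. Much deeper random networks may require much longer twins. Third, the proofs rely on exact representation at arbitrarily small scales, and they give no bound for approximate twins.

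\end{document}
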